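# Uncertainty Relations for Quantum Divergences: A Classification of the Compatible Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical statistics, the empirical distributions give the smallest possible limit variance for all smooth $f$-divergences at once. We ask which pairs of quantum divergences retain this property when arbitrary collective measurements are allowed. We answer this for all real analytic, unitarily invariant extensions of $f$-divergences that are homogeneous and additive over direct sums. Two of them can be estimated efficiently together, whatever the ratio of the sample sizes, if and only if they are affinely related or both are hockey-stick $f$-divergences. Every other pair obeys a nontrivial uncertainty relation between the limit variances. The proof combines an exact formula for qutrits with an expansion to all orders around commuting states. As an application, we show that no two of the Umegaki, measured, Petz–Rényi and sandwiched Rényi divergences can be estimated efficiently together.

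**Index Terms:** Quantum divergences, limit distribution, efficient estimation, Holevo bound, hockey-stick divergence

## I. Introduction

A classical divergence has many quantum extensions, and different tasks call for different ones. Sreekumar and Berta [1] found the limit distributions of plug-in estimators of the relative entropy, the measured relative entropy, and the Petz and sandwiched Rényi divergences. In their theory, one pair of state estimators serves for all of these quantities. Classically, such reuse of the data costs nothing, because the empirical distributions are efficient for every smooth functional simultaneously [2]. For quantum states, the measurement that is best for one divergence may disturb the information needed for another.

Here we determine when this happens. Given two divergences $F,G$ and copies of unknown states $\rho,\sigma$, we ask whether a single experiment can produce estimates such that
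$$\sqrt n\,\big(\hat F_n-F(\rho,\sigma),\ \hat G_n-G(\rho,\sigma)\big)\xrightarrow{w}(Z_1,Z_2),$$
where each $Z_j$ has the least variance possible when that divergence is estimated alone.

Our main result (Theorem 2) says that, apart from affinely related pairs, this forces both divergences into one family. On states, its members are
$$\mathsf H_f(\rho,\sigma)=f(1)+\int_1^\infty f''(\gamma)\operatorname{Tr}(\rho-\gamma\sigma)_+\,d\gamma+\int_0^1 f''(\gamma)\operatorname{Tr}(\gamma\sigma-\rho)_+\,d\gamma ,$$
the hockey-stick $f$-divergences of Hirche and Tomamichel [3]. Thus the existence of one inequivalent partner determines a quantum divergence from its values on commuting states. We assume neither data processing nor any particular formula for the divergences.

Joint efficiency amounts to a system of bilinear partial differential equations in which both $F$ and $G$ are unknown. For qutrits we solve the system pointwise. This fixes the expansions of $F$ and $G$ around commuting pairs up to second order. The terms of order $m$ are then fixed by a cyclic perturbation of an $m$-level system, and analyticity completes the argument.

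As an application, we consider the four kinds of divergences named above. In every dimension $d\ge4$, any two distinct ones fail to be jointly efficiently estimable at almost every pair of states.

### A. Related Work

Lower bounds for estimating several parameters go back to Holevo [5]; see [6] for their attainability. The criterion that the expected commutators must vanish at the true state is standard [7], and Proposition 1 is a two-sample form of these facts. Tsang, Albarelli and Datta [8] expressed such bounds through influence operators and treated relative entropy. Efficient estimators have been constructed for relative entropy with known $\sigma$ [9] and for polynomial functionals [10]. These works give a criterion to check for given functionals, or estimate one functional. We are not aware of an earlier classification of the divergences that meet the criterion.

Hockey-stick $f$-divergences grew out of Frenkel's formula for relative entropy [4] and are studied further in [11]–[13]. An axiomatic characterization of relative entropy that uses hockey-stick curves appears in [14]. The easy implication in our theorem, that these divergences meet the criterion, is the argument-shift computation of Manakov and of Mishchenko and Fomenko [15], [16]. Our contribution is the converse. Its proof uses Jarlskog's invariant [17], the invariant theory of matrices [18], and an induction modeled on Birkhoff's normal form [19].

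### B. Paper Organization

Section II fixes the statistical model and the class of divergences. Section III states the classification, and Section IV applies it to Rényi divergences. Section V lists open questions. Proofs are in Section VI, with auxiliary arguments in the Appendix.

## II. Preliminaries

### A. Notation

Let $\mathcal P_d^+$ denote the positive definite $d\times d$ matrices and $\mathcal S_d^+$ those of unit trace. We write $A_+$ for the positive part of $A$, and $x\wedge y$ for the determinant of two vectors in $\mathbb R^2$. The Hermitian gradients of a real function $F$ on $\mathcal P_d^+\times\mathcal P_d^+$ are defined by $dF=\operatorname{Tr}[\nabla_\rho F\,d\rho]+\operatorname{Tr}[\nabla_\sigma F\,d\sigma]$. For $\kappa>0$, define the real, antisymmetric brackets
$$\{F,G\}_\rho:=i\operatorname{Tr}\big[\rho[\nabla_\rho F,\nabla_\rho G]\big],\qquad \{F,G\}_\sigma:=i\operatorname{Tr}\big[\sigma[\nabla_\sigma F,\nabla_\sigma G]\big],$$
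$$\{F,G\}_\kappa:=\{F,G\}_\rho+\kappa\{F,G\}_\sigma .$$

We call $F$ *unitarily invariant* if $F(U\rho U^*,U\sigma U^*)=F(\rho,\sigma)$ for all unitaries $U$. Differentiation in $U$ then gives
$$K_F:=[\rho,\nabla_\rho F]=-[\sigma,\nabla_\sigma F].\tag{1}$$
For unitarily invariant $F$ and $G$, it follows that
$$\{F,G\}_\rho=i\operatorname{Tr}[K_F\nabla_\rho G]=-i\operatorname{Tr}\big[[\sigma,\nabla_\rho F]\nabla_\sigma G\big],\qquad \{F,G\}_\sigma=-i\operatorname{Tr}[K_F\nabla_\sigma G].\tag{2}$$

### B. Regular and Efficient Estimators

Fix a *sample ratio* $\kappa\in(0,\infty)$. An estimator $T_n$ of $(F,G)$ is the $\mathbb R^2$-valued outcome of an arbitrary measurement on $\rho^{\otimes n}\otimes\sigma^{\otimes\lceil n/\kappa\rceil}$.

Let $\theta=(\rho,\sigma)\in\mathcal S_d^+\times\mathcal S_d^+$, and put $\theta_n=\theta+h/\sqrt n$ for a pair $h$ of traceless Hermitian matrices. The estimator is *regular at $\theta$* if, for every $h$,
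$$\sqrt n\,\big(T_n-(F,G)(\theta_n)\big)\xrightarrow{w}Z\quad\text{under }\theta_n,$$
and the law of $Z$ does not depend on $h$. This is the usual way to exclude superefficiency [2]. With $\operatorname{Var}_\rho(A)=\operatorname{Tr}[\rho A^2]-\operatorname{Tr}[\rho A]^2$, the Cramér–Rao variance of $F$ is
$$V_F:=\operatorname{Var}_\rho(\nabla_\rho F)+\kappa\operatorname{Var}_\sigma(\nabla_\sigma F).$$
A regular estimator is *jointly efficient at $\theta$* if $\mathbb E Z_1^2=V_F$ and $\mathbb E Z_2^2=V_G$.

### C. Quantum Information Measures

**Definition 1 (Quantum $f$-divergence).** A family of functions $F:\mathcal P_d^+\times\mathcal P_d^+\to\mathbb R$, $d\ge1$, is *admissible* if it is real analytic, unitarily invariant, and satisfies
$$F(\rho\oplus\rho',\sigma\oplus\sigma')=F(\rho,\sigma)+F(\rho',\sigma'),\qquad F(a\rho,a\sigma)=aF(\rho,\sigma)\quad(a>0).$$
Its *generator* is $f(t):=F(t,1)$. If $f$ is not affine, we call $F$ a *quantum $f$-divergence*.

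On commuting pairs, such an $F$ equals the classical expression $\sum_jq_jf(p_j/q_j)$. Two divergences are *equivalent* if $G=aF+b\operatorname{Tr}\rho+c\operatorname{Tr}\sigma$ for constants $a\neq0$, $b$, $c$. On states, they are then affine functions of each other. We say that $F$ is of *Rényi type* if $(\rho,\sigma)\mapsto F(a\rho,\sigma)$ is equivalent to $F$ for each $a>0$.

The Petz and maximal $f$-divergences with analytic $f$ are admissible. Examples of Rényi type are the relative entropy $\mathsf D=\operatorname{Tr}[\rho(\log\rho-\log\sigma)]$, the measured relative entropy $\mathsf D_{\mathrm M}$ over all measurements (see Section VI-C), and [20]
$$Q_{\alpha,z}:=\operatorname{Tr}\Big[\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z\Big],\qquad \alpha\in(0,1)\cup(1,\infty),\ z>0.$$
The Petz and sandwiched Rényi divergences are $\mathsf D_{\alpha,z}=(\alpha-1)^{-1}\log Q_{\alpha,z}$ with $z=1$ and $z=\alpha$, respectively.

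For real analytic $f$ on $(0,\infty)$, the hockey-stick $f$-divergence of a positive pair is
$$\mathsf H_f:=f(1)\operatorname{Tr}\sigma+f'(1)\operatorname{Tr}[\rho-\sigma]+\int_1^\infty\! f''(\gamma)\operatorname{Tr}(\rho-\gamma\sigma)_+d\gamma+\int_0^1\! f''(\gamma)\operatorname{Tr}(\gamma\sigma-\rho)_+d\gamma.\tag{3}$$
Frenkel's formula [4], [3] states that $\mathsf H_{t\log t}=\mathsf D$.

**Definition 2 (Compatibility).** Two divergences are *$\kappa$-compatible* if, at sample ratio $\kappa$ and in every dimension, some estimator is jointly efficient at all pairs of faithful states.

## III. Main Results

### A. Uncertainty Relation

The bracket measures the exact cost of estimating two functionals together.

**Proposition 1 (Two-sample Holevo bound).** *Let $F,G$ be twice continuously differentiable on $\mathcal P_d^+\times\mathcal P_d^+$.*

*(i) If an estimator is regular at $\theta$ with square-integrable limit $Z$, then*
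$$\big(\operatorname{Var}Z_1-V_F\big)\big(\operatorname{Var}Z_2-V_G\big)\ \ge\ \tfrac14\{F,G\}_\kappa^2,\tag{4}$$
*and both factors are nonnegative.*

*(ii) For each $s>0$, some estimator is regular at every $\theta$, has a centered normal limit with $\operatorname{Var}Z_1=V_F+s^2$, and attains equality in (4). There is also an estimator that is jointly efficient at every $\theta$ where $\{F,G\}_\kappa=0$.*

Appendix C gives a proof for our sampling model. In particular, $\kappa$-compatibility is equivalent to the vanishing of $\{F,G\}_\kappa$ on all pairs of faithful states.

Part (i) covers the plug-in estimators of [1] whenever the state estimators are regular with square-integrable limits. Taking $G=\operatorname{Tr}[\rho X]$ for arbitrary Hermitian $X$ shows that such a plug-in estimator of $\mathsf D$ can be exactly efficient only if $[\rho,\sigma]=0$. This is why Definition 2 allows general estimators.

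### B. Classification of Compatible Divergences

**Theorem 2 (Compatible pairs).** *Let $F$ and $G$ be inequivalent quantum divergences as in Definition 1, with generators $f$ and $g$. The following are equivalent:*

*(i) $F$ and $G$ are $\kappa$-compatible for two different values of $\kappa$.*

*(ii) $F$ and $G$ are $\kappa$-compatible for every $\kappa$.*

*(iii) $F=\mathsf H_f$ and $G=\mathsf H_g$.*

*Compatibility for a single $\kappa$ already implies (iii) in each of the following cases:*

*(a) $F$ and $G$ are of Rényi type.*

*(b) $F=\mathsf H_f$, and $t(1+\kappa t)f''(t)$ is not constant.*

The proof is in Section VI-B. Case (b) includes $F=\mathsf D$ for every $\kappa$. Hence, for each analytic, non-affine $g$, exactly one quantum $g$-divergence can be estimated efficiently together with the relative entropy.

**Remark 3 (One ratio does not suffice in general).** The family
$$F=\kappa\operatorname{Tr}[\rho\log\rho]+\operatorname{Tr}[\sigma\log\sigma]-\operatorname{Tr}[(\kappa\rho+\sigma)\log(\kappa\rho+\sigma)]$$
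is equivalent to the Holevo information whose prior is proportional to the sample sizes. It has $t(1+\kappa t)f''(t)=\kappa$. By (1) and (2),
$$\{F,G\}_\kappa=-i\kappa\operatorname{Tr}\big[[\sigma,\log\rho]\nabla_\sigma G\big]=-i\kappa\operatorname{Tr}[K_G\log\rho]=0$$
for every admissible $G$. So both the two ratios in (i) and the exception in (b) are needed.

### C. Qutrits

In dimension three, the brackets can be computed without any additivity assumption. Put $K_{ab}:=[\rho^a,\sigma^b]$, and let $J:=-i\det[\rho,\sigma]$ be Jarlskog's invariant.

**Proposition 4 (Brackets for qutrits).** *Let $F,G$ be differentiable and unitarily invariant on $\mathcal P_3^+\times\mathcal P_3^+$. Wherever $J\ne0$, there are unique real numbers $F_{ab}$ with $K_F=\sum_{a,b=1}^2F_{ab}K_{ab}$, and likewise for $G$. Moreover,*
$$\{F,G\}_\rho=(F_{21}G_{22}-F_{22}G_{21})\,J,\qquad\{F,G\}_\sigma=-(F_{12}G_{22}-F_{22}G_{12})\,J.\tag{5}$$

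## IV. Application

For the usual Rényi divergences, the obstruction is already present in low dimensions and at almost all states.

**Proposition 5 (Rényi divergences are pairwise incompatible).** *Let $F$ and $G$ be two distinct members of the list $\mathsf D$, $\mathsf D_{\mathrm M}$, $\mathsf D_{\alpha,z}$, where $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$. For every $\kappa$ and every $d\ge4$, the right side of (4) is positive for Lebesgue-almost every pair of states. For $d=3$, the same holds for all but at most one $\kappa$.*

This covers two Petz divergences of different orders, two sandwiched divergences of different orders, and the Petz and sandwiched divergences of the same order. It also covers the fidelity, which is a function of $\mathsf D_{1/2,1/2}$.

For one pair, the exceptional states are easy to describe. We have $K_{\mathsf D}=-[\rho,\log\sigma]$ and $K_{Q_{\alpha,1}}=[\rho^\alpha,\sigma^{1-\alpha}]$. For a $3\times3$ matrix $A$, let $\delta_u(A)$ be the second divided difference of $u$ at the eigenvalues of $A$. It is the leading coefficient of the quadratic polynomial that interpolates $u$ there. Hence (5) and continuity give, for qutrits,
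$$\{\mathsf D,Q_{\alpha,1}\}_\kappa=\kappa\,\delta_{\log}(\sigma)\,\delta_{t^\alpha}(\rho)\,\delta_{t^{1-\alpha}}(\sigma)\,J.$$
None of the divided differences vanishes. The relative entropy and a Petz–Rényi divergence of two qutrit states can therefore be estimated efficiently together exactly where $\det[\rho,\sigma]=0$.

## V. Concluding Remarks

Within the class of Definition 1, the hockey-stick divergences are the only way to carry the simultaneous efficiency of classical divergence estimation over to quantum states. Our proof uses analyticity to pass from commuting pairs to all pairs. It would be interesting to know whether differentiability and data processing could replace it. We have also not treated singular states, or the null case $\rho=\sigma$, where the limits arise at the faster rate $n$.

## VI. Proofs

We use two lemmas, proved in Appendices A and B.

**Lemma 6 (Hockey-stick divergences).** *For real analytic $f$ and $g$, the family $\mathsf H_f$ is admissible with generator $f$, and $\{\mathsf H_f,\mathsf H_g\}_\rho=\{\mathsf H_f,\mathsf H_g\}_\sigma=0$. For $d=3$, the matrix $K_{\mathsf H_f}$ is a real linear combination of $K_{11},K_{21},K_{12}$.*

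For points $x_j=(p_j,q_j)\in(0,\infty)^2$ and a small Hermitian matrix $Y$ with zero diagonal, consider
$$\rho=\operatorname{diag}(p),\qquad\sigma=\operatorname{diag}(q)+Y.\tag{6}$$
In Taylor series, we treat $Y_{jk}$ and $Y_{kj}=\overline{Y_{jk}}$ as independent variables. Write $\phi_F(p,q)=qf(p/q)$ and
$$\psi_F:=\partial_p\partial_q\phi_F=-pq^{-2}f''(p/q).$$

**Lemma 7 (Expansion around commuting pairs).** *Let $F$ be admissible.*

*(i) There are cyclically symmetric analytic functions $c_m^F$, independent of $d$, such that the Taylor series of $F$ in $Y$ at (6) is*
$$\sum_j\phi_F(x_j)+\sum_{m\ge2}\frac1m\sum_{j_1,\dots,j_m}c_m^F(x_{j_1},\dots,x_{j_m})\,Y_{j_1j_2}Y_{j_2j_3}\cdots Y_{j_mj_1}.$$

*(ii) There is a real-valued, symmetric, analytic function $e_F$, linear in $F$, such that*
$$(\nabla_\rho F)_{jj}=\partial_p\phi_F(x_j)+O(\|Y\|^2),\qquad(\nabla_\rho F)_{jk}=e_F(x_j,x_k)Y_{jk}+O(\|Y\|^2)\quad(j\ne k).$$
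*It satisfies $e_F(x,x)=\psi_F(x)$ and*
$$(p-p')\,e_F(x,x')+(q-q')\,c_2^F(x,x')=\partial_q\phi_F(x)-\partial_q\phi_F(x').\tag{7}$$

We say that an admissible $H$ *vanishes to order $m$* if $\phi_H$ and all $c_k^H$ with $k<m$ are identically zero. By (7), $\phi_H=0$ and $e_H=0$ imply that $H$ vanishes to order 3.

If $H$ vanishes to every order, then $H=0$. Indeed, for diagonal $\rho$, the analytic function $H(\rho,\cdot)$ has zero Taylor series at diagonal $\sigma$. It therefore vanishes on $\mathcal P_d^+$, and unitary invariance covers general $\rho$.

### A. Proof of Proposition 4

In an eigenbasis of $\rho$,
$$J=2(p_1-p_2)(p_2-p_3)(p_3-p_1)\operatorname{Im}(\sigma_{12}\sigma_{23}\sigma_{31}).$$
If $J\ne0$, the $p_j$ are distinct, and $r_{jk}:=(\sigma^2)_{jk}/\sigma_{jk}$ is not real for any $j\ne k$. Thus $I,\rho,\rho^2,\sigma,\sigma^2$ are linearly independent over $\mathbb R$. The anti-Hermitian matrices that are trace-orthogonal to these five form a four-dimensional real space. This space contains every $K_{ab}$, and it contains $K_F$ by (1).

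The $(j,k)$ entry of a real combination $\sum t_{ab}K_{ab}$ is
$$(p_j-p_k)\,\sigma_{jk}\Big(t_{11}+t_{21}(p_j+p_k)+r_{jk}\big(t_{12}+t_{22}(p_j+p_k)\big)\Big).$$
Suppose that all these entries vanish. The imaginary part of the last factor gives $t_{12}=t_{22}=0$, and then $t_{11}=t_{21}=0$. So the $K_{ab}$ form a basis.

Let $P_{ab}=\operatorname{Tr}[\rho^a\sigma^b]$, so that $K_{P_{ab}}=K_{ab}$. By (2) and antisymmetry, each bracket at a given point depends only on $K_F$ and $K_G$, and does so bilinearly. We have $\{F,P_{1b}\}_\rho=i\operatorname{Tr}[K_F\sigma^b]=0$, while
$$\{P_{21},P_{22}\}_\rho=i\operatorname{Tr}[\rho^2\sigma\rho\sigma^2-\rho^2\sigma^2\rho\sigma]=-\tfrac i3\operatorname{Tr}\big[[\rho,\sigma]^3\big]=J.$$
This proves the first formula in (5). The second follows by exchanging $\rho$ and $\sigma$, which changes the sign of $J$. ∎

### B. Proof of Theorem 2

Lemma 6 and Proposition 1 give (iii)⇒(ii), and (ii)⇒(i) is trivial.

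For the remaining claims, note that the gradients of an admissible family at a direct sum are block diagonal, by invariance under $I\oplus(-I)$. The brackets are therefore additive over direct sums. They are also homogeneous of degree one and vanish for $d=1$. Any positive pair can be scaled down and completed to a pair of states by appending a $1\times1$ block. Hence $\kappa$-compatibility implies $\{F,G\}_\kappa=0$ on all positive pairs. In particular, (i) implies
$$\{F,G\}_\rho=\{F,G\}_\sigma=0\quad\text{on all positive pairs.}\tag{8}$$
Steps 1–4 derive (iii) from (8).

A *test pair* is a pair (6) with $d=3$, distinct $p_j$, and off-diagonal part $\varepsilon Y$, where $\operatorname{Im}(Y_{12}Y_{23}Y_{31})\neq0$ and $\varepsilon>0$ is small. It has $J\ne0$, and Lemma 7 gives
$$(K_F)_{jk}=\varepsilon\,(p_j-p_k)Y_{jk}\,e_F(x_j,x_k)+O(\varepsilon^2).\tag{9}$$
The same formula holds for $K_{11}$, $K_{21}$ and $K_{12}$, with $e_F$ replaced by $1$, $p_j+p_k$ and $q_j+q_k$, respectively. We write
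$$\vec e_F=\big(e_F(x_1,x_2),\,e_F(x_2,x_3),\,e_F(x_3,x_1)\big),\qquad \vec 1=(1,1,1).$$

**Step 1: The second-order term.** We claim that if $F_{22}=0$ on a nonempty open subset of $\{J\ne0\}$, then
$$e_F(x,x')=\int_0^1\psi_F\big(x+t(x'-x)\big)\,dt.\tag{10}$$

The Gram determinant of $K_F,K_{11},K_{21},K_{12}$ is analytic and vanishes on an open set. Hence $F_{22}=0$ wherever $J\neq0$. Take a test pair whose three points lie on a line $q=a+bp$, so that $\sigma=aI+b\rho+\varepsilon Y$. Then $K_{11},K_{21},K_{12}$ lie in the real span of $[\rho,Y]$, $[\rho^2,Y]$ and $[\rho,Y^2]$. This span does not depend on $\varepsilon$, so it contains the limit of $K_F/\varepsilon$. By (9), there are real $t_0,t_1,t_2$ such that
$$e_F(x_j,x_k)=t_0+t_1(p_j+p_k)+t_2\,(Y^2)_{jk}/Y_{jk}\qquad(j\neq k).$$
The left side is real and the last ratio is not, so $t_2=0$. Consequently, $E(x,x'):=(p-p')e_F(x,x')$ satisfies
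$$E(x_1,x_3)=E(x_1,x_2)+E(x_2,x_3)$$
for points on the line. Letting $x_1\to x_2$ shows that the derivative of $E(\cdot,x_3)$ along the line, with respect to $p$, is $e_F(x,x)=\psi_F(x)$. Integration gives (10) for $p\ne p'$, and continuity gives it for $p=p'$.

By Lemma 6, the claim also applies to $\mathsf H_f$. Under its hypothesis, therefore, $e_F=e_{\mathsf H_f}$, and $F-\mathsf H_f$ vanishes to order 3.

**Step 2: A dichotomy in dimension three.** Suppose that (8) holds for $d=3$, and put
$$\Delta(x_1,x_2,x_3):=\det(\vec1,\vec e_F,\vec e_G).$$
We show that one of the following holds:

- **(A)** $\Delta\not\equiv0$, $e_F=e_{\mathsf H_f}$ and $e_G=e_{\mathsf H_g}$.
- **(B)** $g''=af''$ and $e_G=ae_F$ for a constant $a$.

Assume first that $\Delta\not\equiv0$. By (9), the matrices $K_{11},K_F,K_G$ are linearly independent at some test pair, and hence on an open subset of $\{J\ne0\}$. On this set, the vectors $(F_{21},F_{12},F_{22})$ and $(G_{21},G_{12},G_{22})$ are independent. On the other hand, (5) and (8) give
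$$G_{22}\,(F_{21},F_{12},F_{22})=F_{22}\,(G_{21},G_{12},G_{22}).$$
Thus $F_{22}=G_{22}=0$ there, and Step 1 yields (A).

Now assume that $\Delta\equiv0$, and write $\mathbf e=(e_F,e_G)$. Then
$$\big(\mathbf e(x_3,x_2)-\mathbf e(x_1,x_2)\big)\wedge\big(\mathbf e(x_3,x_1)-\mathbf e(x_1,x_2)\big)=0.$$
Differentiate in $x_3$, in a direction $v$, at $x_3=x_1=x$ and $x_2=y$. With $\partial_v$ acting on the first argument, we obtain
$$\partial_v\mathbf e(x,y)\wedge\big(\mathbf e(x,x)-\mathbf e(x,y)\big)=0.\tag{11}$$
Let $\boldsymbol\psi=(\psi_F,\psi_G)$. Since $\mathbf e$ is symmetric, $\partial_v\mathbf e(y,y)=\frac12\partial_v\boldsymbol\psi(y)$. Setting $x=y+tv'$ in (11), dividing by $t$ and letting $t\to0$ gives $\partial_v\boldsymbol\psi\wedge\partial_{v'}\boldsymbol\psi=0$.

In the coordinates $(\tau,q)=(p/q,q)$, we have $\boldsymbol\psi=-(\tau/q)(f''(\tau),g''(\tau))$. Its Jacobian is a nonzero multiple of the Wronskian of $f''$ and $g''$. These functions are analytic and $f''\not\equiv0$, so $g''=af''$.

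Put $\tilde e=e_G-ae_F$. It vanishes on the diagonal, and (11) also holds for $\mathbf e=(e_F,\tilde e)$. Suppose that $\tilde e\not\equiv0$. The function $\psi_F$ is nonzero and homogeneous of degree $-1$, so it is not constant. For generic $y$ and $v$, we thus have $\ell:=\partial_v\psi_F(y)\ne0$ and
$$\tilde e(y+tv,y)=\beta t^k+O(t^{k+1}),\qquad\beta\ne0,\ k\ge1.$$
At $x=y+tv$, the leading term of (11) is
$$\big(\tfrac\ell2,\ k\beta t^{k-1}\big)\wedge\big(\tfrac{\ell t}2,\ -\beta t^k\big)=-\tfrac12(k+1)\,\ell\beta\,t^k\neq0.$$
This contradiction proves (B).

**Step 3: Brackets at higher order.** For $m\ge3$, with $x_{m+1}=x_1$, define
$$\Omega_F(x_1,\dots,x_m):=\sum_{j=1}^me_F(x_j,x_{j+1})\,(x_j-x_{j+1})\in\mathbb R^2.$$
Let $H$ vanish to order $m$, and take $d=m$ in (6). We claim that the coefficient of $Y_{12}Y_{23}\cdots Y_{m1}$ in the vector $\big(\{F,H\}_\sigma,\{F,H\}_\rho\big)$ is
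$$-i\,c_m^H\,\Omega_F.\tag{12}$$

By (2), the two brackets are the derivatives of $H(\rho,\cdot)$ in the directions $-i[\rho,\nabla_\rho F]$ and $-i[\sigma,\nabla_\rho F]$. Up to $O(\|Y\|^2)$, these directions have zero diagonal and $(j,k)$ entries
$$-i\,e_F(x_j,x_k)(p_j-p_k)\,Y_{jk},\qquad -i\big(e_F(x_j,x_k)(q_j-q_k)+\partial_p\phi_F(x_k)-\partial_p\phi_F(x_j)\big)Y_{jk}.$$
Since $H=O(\|Y\|^m)$ for every choice of the $x_j$, the omitted terms contribute only $O(\|Y\|^{m+1})$. A derivative in a direction with entries $\lambda_{jk}Y_{jk}$ multiplies each monomial by the sum of the $\lambda_{jk}$ over its factors. The monomial $Y_{12}\cdots Y_{m1}$ has coefficient $c_m^H$ in $H$, and the terms $\partial_p\phi_F$ cancel around the cycle. This proves (12).

We also note that
$$\Omega_F(x_1,x_2,x_3,x_3,\dots,x_3)=\Omega_F(x_1,x_2,x_3).\tag{13}$$
For a non-collinear triple, $\Omega_F$ is the image of $\vec e_F$ under a linear map $\mathbb R^3\to\mathbb R^2$ whose kernel is $\mathbb R\vec1$.

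**Step 4: Induction.** In case (A), the families $F'=F-\mathsf H_f$ and $G'=G-\mathsf H_g$ vanish to order 3. Since $\Delta\not\equiv0$, the vectors $\Omega_F$ and $\Omega_G$ are independent for some triple. By (13) and analyticity, they are independent on a dense set of $m$-tuples, for every $m\ge3$.

By (8) and Lemma 6, both brackets satisfy
$$\{F,G'\}=\{\mathsf H_g,F'\}.$$
If $F'$ and $G'$ vanish to order $m$, then (12) and $e_{\mathsf H_g}=e_G$ give
$$c_m^{G'}\,\Omega_F=c_m^{F'}\,\Omega_G.$$
Hence $c_m^{F'}=c_m^{G'}=0$, and both families vanish to order $m+1$. It follows that $F'=G'=0$, which is (iii).

In case (B), choose $b,c$ so that $H=G-aF-b\operatorname{Tr}\rho-c\operatorname{Tr}\sigma$ has generator zero. Then $e_H=0$, so $H$ vanishes to order 3. Both brackets of $F$ with $H$ vanish.

If $\Omega_F$ vanished on all triples, then $\vec e_F$ would always be a multiple of $\vec 1$, and $e_F$ would be constant. This is impossible because $\psi_F$ is not constant. By (13), $\Omega_F\ne0$ on a dense set of $m$-tuples for every $m\ge3$. Now (12) gives $c_m^H=0$ by induction, so $H=0$. Since $g$ is not affine, $a\ne0$. Thus $F$ and $G$ are equivalent, contrary to assumption. This completes (i)⇒(iii).

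**Step 5: A single ratio.** In case (a), $F(a\rho,\sigma)$ and $G(a\rho,\sigma)$ equal $\lambda F$ and $\mu G$ up to multiples of $\operatorname{Tr}\rho$ and $\operatorname{Tr}\sigma$, where $\lambda\mu\ne0$. Differentiation gives
$$\{F,G\}_\kappa(a\rho,\sigma)=\frac{\lambda\mu}{a}\,\{F,G\}_{a\kappa}(\rho,\sigma).\tag{14}$$
So vanishing for one $\kappa$ on all positive pairs implies (8).

In case (b), put $w=\kappa p+q$ and
$$\omega(x_1,\dots,x_m):=(\kappa,1)\cdot\Omega_F=\sum_je_F(x_j,x_{j+1})(w_j-w_{j+1}).$$
By (10), $-\omega$ is the integral of the form $\psi_F\,dw$ around the polygon with vertices $x_j$. If it vanished on all triangles, the form would be closed, and $\psi_F$ would be a function of $w$. Homogeneity would then make $w\psi_F=-\tau(1+\kappa\tau)f''(\tau)$ constant, which is excluded. By (13), $\omega\ne0$ on a dense set of $m$-tuples for every $m\ge3$.

For a triple, $\omega$ is the determinant of $\vec1$, $(w_1+w_2,\,w_2+w_3,\,w_3+w_1)$ and $\vec e_F$. By (9), the matrices $K_{11}$, $\kappa K_{21}+K_{12}$ and $K_F$ are therefore independent near some test pair. Since $F_{22}=0$, this means that $F_{21}\ne\kappa F_{12}$ there. Formula (5) reads
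$$0=\{F,G\}_\kappa=(F_{21}-\kappa F_{12})\,G_{22}\,J,$$
so $G_{22}=0$ on an open set. By Step 1, $G'=G-\mathsf H_g$ vanishes to order 3. Lemma 6 gives $\{F,G'\}_\kappa=0$. Whenever $G'$ vanishes to order $m$, (12) then gives $c_m^{G'}\omega=0$. By induction, $G'=0$. ∎

### C. Proof of Proposition 5

Replacing $\mathsf D_{\alpha,z}$ by $Q_{\alpha,z}$ multiplies the brackets by a nonvanishing factor, so we work with $Q_{\alpha,z}$.

For the measured relative entropy, we use the formula of Berta, Fawzi and Tomamichel [21], extended to positive pairs by homogeneity:
$$\mathsf D_{\mathrm M}(\rho,\sigma)=\max_{W>0}\ \operatorname{Tr}[\rho\log W]+\operatorname{Tr}\rho-\operatorname{Tr}[\sigma W].$$
The Hessian of the objective in a direction $X\neq0$ is $-2\int_0^\infty\operatorname{Tr}[\rho RXRXR]\,dr<0$, where $R=(W+r)^{-1}$. So the maximizer is unique and depends analytically on $(\rho,\sigma)$. By uniqueness, it is block diagonal at direct sums. Thus $\mathsf D_{\mathrm M}$ is admissible, and rescaling $W$ shows that it is of Rényi type.

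We now evaluate $e_F$ at $x=(p,p)$ and $x'=(p',p')$, where $p=\exp(s)$ and $p'=\exp(-s)$. By (10),
$$e_{\mathsf H_f}=-f''(1)\,\frac{s}{\sinh s}.$$
For $\mathsf D_{\mathrm M}$ at $\sigma=\rho+Y$, the maximizer is $W=I+X+O(\|Y\|^2)$ with $\rho X+X\rho=-2Y$. Since $\nabla_\rho\mathsf D_{\mathrm M}=\log W+I$, we get $e_{\mathsf D_{\mathrm M}}=-1/\cosh s$.

For $Q_{\alpha,z}$, let $\sigma_\vartheta$ be $\rho=\operatorname{diag}(p,p')$ rotated by the angle $\vartheta$. Since $\partial_q\phi_F(x)=\partial_q\phi_F(x')$, Lemma 7 gives
$$F(\rho,\sigma_\vartheta)-F(\rho,\rho)=-e_F(x,x')(p-p')^2\vartheta^2+o(\vartheta^2).$$
Put $a=\alpha/z$ and $b=(1-\alpha)/z$. The matrix $\rho^a\sigma_\vartheta^b$ has constant determinant, and its trace changes by $-(p^a-p'^a)(p^b-p'^b)\sin^2\vartheta$. For eigenvalues $\nu,\nu'$ with fixed product, the derivative of $\nu^z+\nu'^z$ with respect to $\nu+\nu'$ is $z(\nu^z-\nu'^z)/(\nu-\nu')$. Hence
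$$e_{Q_{\alpha,z}}=\frac{z\sinh(as)\sinh(bs)}{\sinh s\,\sinh(s/z)}.$$
For $F=\mathsf D$, $\mathsf D_{\mathrm M}$ and $Q_{\alpha,z}$, the ratio $e_F/e_{\mathsf H_f}$ is therefore, respectively,
$$1,\qquad\frac{\tanh s}{s},\qquad1-\frac{\alpha(1-\alpha)}{3z^2}\,s^2+O(s^4).\tag{15}$$

Suppose that both brackets of $F$ and $G$ vanish for $d=3$, and apply Step 2. Alternative (A) contradicts (15), because at least one of the two is not $\mathsf D$. Alternative (B) forces equal orders, where the two entropies have order one. Then $f=g$ and $e_F=e_G$, and (15) shows that $F$ and $G$ are the same member of the list.

So the two brackets do not both vanish identically for $d=3$. By the scaling behind (14), they do not both vanish identically on qutrit states. Hence $\{F,G\}_\kappa$ vanishes identically on qutrit states for at most one $\kappa$.

Also by (14), for every $\kappa$ it is nonzero at some positive $3\times3$ pair. Scaling this pair down and appending a diagonal block gives a pair of states with nonzero bracket in any dimension $d\ge4$. Finally, a nonzero analytic function on the connected set $\mathcal S_d^+\times\mathcal S_d^+$ vanishes only on a null set. ∎

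## Appendix A: Proof of Lemma 6

Invariance, additivity and homogeneity are clear from (3). Taylor's formula shows that the generator is $f$.

For analyticity, we use the common-shift representation of Yoeli and Gour [13], whose derivation is short. Let $S_r=(\sigma+r)^{-1}(\rho+r)$. For $\gamma>1$, Sylvester's law of inertia gives
$$\operatorname{Tr}(\rho-\gamma\sigma)_+=(\gamma-1)\int_0^\infty\#\{\text{eigenvalues of }S_r\text{ above }\gamma\}\,dr.$$
For $\gamma<1$, the same holds for $\operatorname{Tr}(\gamma\sigma-\rho)_+$ with the factor $1-\gamma$ and the eigenvalues below $\gamma$. The two integrals in (3) thus add up to
$$\int_0^\infty\operatorname{Tr}u(S_r)\,dr,\qquad u(t)=\int_1^t(\gamma-1)f''(\gamma)\,d\gamma.$$
The matrix $S_r$ is continuous on the compact range $r\in[0,\infty]$. So the integrand extends holomorphically to a complex neighborhood of $(\rho,\sigma)$ that does not depend on $r$. It is uniformly $O(r^{-2})$ there, because $u(1)=u'(1)=0$. Hence $\mathsf H_f$ is analytic.

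Let $\Pi_\gamma$ be the positive spectral projection of $\rho-\gamma\sigma$. This matrix is invertible for all but finitely many $\gamma$, and $\operatorname{Tr}(\cdot)_+$ is Lipschitz, so we may differentiate (3) under the integral. Up to multiples of $I$,
$$\nabla_\rho\mathsf H_f=\int f''(\gamma)\Pi_\gamma\,d\gamma,\qquad\nabla_\sigma\mathsf H_f=-\int\gamma f''(\gamma)\Pi_\gamma\,d\gamma,$$
where the integrals run over a sufficiently large compact subinterval of $(0,\infty)$.

The commutator $[\Pi_\gamma,\Pi_{\gamma'}]$ is trace-orthogonal to both $\rho-\gamma\sigma$ and $\rho-\gamma'\sigma$. For $\gamma\ne\gamma'$, it is therefore trace-orthogonal to $\rho$ and to $\sigma$. So both brackets vanish. For $d=3$, each $\Pi_\gamma$ is a real polynomial of degree at most two in $\rho-\gamma\sigma$. Its commutator with $\rho$ lies in the real span of $K_{11},K_{21},K_{12}$. ∎

## Appendix B: Proof of Lemma 7

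(i) We use the fundamental theorems on matrix invariants [18]. They state that a conjugation-invariant polynomial in $d\times d$ matrices is a polynomial in the traces of nonempty words, and that these traces satisfy no relation of total degree at most $d$ in the matrices. By complexification, this applies to unitarily invariant polynomials in Hermitian matrices.

Let $F^{(k)}(X,X')$, $k\geq1$, be the Taylor term of degree $k$ of $F(I+X,I+X')$. It is unitarily invariant and additive over direct sums. For $d\ge k$, it is a unique polynomial in traces of words. Padding with zero blocks shows that the same polynomial serves for every $d$. Taking the direct sum of $N$ copies multiplies each trace by $N$, and also multiplies $F^{(k)}$ by $N$. Hence $F^{(k)}$ is a *linear* combination of traces of words, with coefficients independent of $d$.

Evaluate the trace of a word at (6). Its part of degree $m\geq1$ in $Y$ has the form
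$$\sum_{j_1,\dots,j_m}b(x_{j_1},\dots,x_{j_m})\,Y_{j_1j_2}\cdots Y_{j_mj_1}.$$
Here $b$ is a polynomial independent of $d$, which we may take to be cyclically symmetric. The sum vanishes for $m=1$. For $m\geq2$, the coefficient of $Y_{12}\cdots Y_{m1}$ in dimension $m$ is $mb$.

Define $c_m^F$ as that coefficient for $F$ itself. It is analytic in $x_1,\dots,x_m$. Summing over $k$ proves the stated formula, for each $d$ and $m$, when all $x_j$ are near $(1,1)$. Analytic continuation in the $x_j$ proves it everywhere.

(ii) The part of $\nabla_\rho F$ that is linear in $Y$ is a sum over pairs $\{j,k\}$, and additivity reduces each summand to $d=2$. There, covariance under diagonal unitaries forces the linear part to have zero diagonal and $(1,2)$ entry $e_F(x_1,x_2)Y_{12}$, with $e_F$ analytic. Exchanging the two levels gives $e_F(x_2,x_1)=\overline{e_F(x_1,x_2)}$.

To first order, $\nabla_\sigma F$ has diagonal entries $\partial_q\phi_F(x_j)$ and $(1,2)$ entry $c_2^FY_{12}$. The $(1,2)$ entry of (1) now gives (7). Since $c_2^F$ is the coefficient of $|Y_{12}|^2$, it is real. By (7) and continuity, $e_F$ is real, and hence symmetric.

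If $x_1=x_2=(p,q)$, then $\rho=pI$ commutes with $\sigma$, and $\nabla_\rho F=\partial_p\phi_F(p,\sigma)$. The linear part of this is $\psi_F(p,q)Y$. ∎

## Appendix C: Proof of Proposition 1

Let $A_1,A_2$ be the $\rho$-gradients of $F,G$, shifted to have mean zero in $\rho$. Define $B_1,B_2$ in the same way for $\sigma$, and put
$$\Gamma_{jk}=\operatorname{Tr}[\rho A_jA_k]+\kappa\operatorname{Tr}[\sigma B_jB_k].$$
Then $\Gamma_{11}=V_F$, $\Gamma_{22}=V_G$ and $\operatorname{Im}\Gamma_{12}=-\frac12\{F,G\}_\kappa$.

(i) It suffices to show that $\operatorname{Cov}(Z)\ge\Gamma$, since (4) then follows from $\det(\operatorname{Cov}(Z)-\Gamma)\ge0$. Let $\eta_h$ be the state of the whole sample under $\theta+h/\sqrt n$. Factorizing the trace gives
$$\operatorname{Tr}[\eta_h\eta_0^{-1}\eta_{h'}]\to\exp\big(\operatorname{Tr}[h_1\rho^{-1}h_1']+\kappa^{-1}\operatorname{Tr}[h_2\sigma^{-1}h_2']\big).$$
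Fix $a\in\mathbb C^2$, and set $A=\sum a_jA_j$ and $B=\sum a_jB_j$. Define traceless Hermitian pairs $h,h'$ by $h+ih'=(A\rho,\kappa B\sigma)$. For $N=(\eta_{\varepsilon h}-\eta_0)+i(\eta_{\varepsilon h'}-\eta_0)$, we obtain
$$\lim_n\operatorname{Tr}[N\eta_0^{-1}N^*]=\varepsilon^2a^*\Gamma a+O(\varepsilon^4).$$

Let $M_n$ be the POVM of $Z^{(n)}=\sqrt n(T_n-(F,G)(\theta))$. For a bounded continuous function $\varphi$, put $\Phi=\int\varphi\,dM_n$. The Cauchy–Schwarz inequality and $\Phi^*\Phi\le\int|\varphi|^2dM_n$ give
$$|\operatorname{Tr}[N^*\Phi]|^2\le\operatorname{Tr}[N\eta_0^{-1}N^*]\ \mathbb E_0|\varphi(Z^{(n)})|^2.$$
By regularity, $Z^{(n)}$ converges under $\eta_{\varepsilon h}$ to $Z+\varepsilon(dF(h),dG(h))$, and similarly for $h'$. Let $n\to\infty$, and then let $\varphi$ run through truncations of $y\mapsto\sum a_j(y_j-\mathbb EZ_j)$. This yields
$$\varepsilon^2(a^*\Gamma a)^2\le\big(\varepsilon^2a^*\Gamma a+O(\varepsilon^4)\big)\,a^*\operatorname{Cov}(Z)\,a.$$
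Letting $\varepsilon\to0$ proves the claim.

(ii) Apply linear-inversion tomography to $\lceil n^{3/4}\rceil$ copies of each state, replacing any estimate that is not positive definite by $I/d$. Under $\theta_n$, the result $\tilde\theta$ satisfies $\|\tilde\theta-\theta_n\|\le n^{-1/3}$ with probability tending to one. We condition on such a $\tilde\theta$.

Let $\tilde A_j,\tilde B_j$ be the centered gradients at $\tilde\theta$. On the remaining $n'$ copies of $\rho$ and $n''$ copies of $\sigma$, whose joint state we call $\eta$, define
$$X_j=\sqrt n\Big(\frac1{n'}\sum_l\tilde A_j^{(l)}+\frac1{n''}\sum_l\tilde B_j^{(l)}\Big).$$
First measure $X_1$ with the Kraus operators $(2\pi s^2)^{-1/4}\exp(-(y_1-X_1)^2/4s^2)$, obtaining $y_1$. Then measure $X_2$ projectively, obtaining $y_2$. Output $T_n=(F,G)(\tilde\theta)+y/\sqrt n$.

By Taylor's theorem, $\sqrt n(T_n-(F,G)(\theta_n))$ differs by $o(1)$ from the vector with entries $y_j-\operatorname{Tr}[\eta X_j]$. Put $\bar X_j=X_j-\operatorname{Tr}[\eta X_j]$. A Gaussian integration in the eigenbasis of $X_1$ shows that this vector has characteristic function
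$$\exp(-s^2u^2/2)\ \mathbb E_\xi\operatorname{Tr}\big[\eta\,e^{i(u/2+\xi)\bar X_1}e^{iv\bar X_2}e^{i(u/2-\xi)\bar X_1}\big],\qquad\xi\sim N\big(0,1/(4s^2)\big).$$
The trace has modulus at most one and factorizes over the copies. Expanding each factor to second order shows that, uniformly in $|\xi|\le\log^2n$, it equals
$$\exp\Big(-\tfrac12(u,v)\operatorname{Re}\Gamma\,(u,v)^{\mathsf T}-2iv\xi\operatorname{Im}\Gamma_{12}+O\big((1+|\xi|)^3n^{-1/4}\big)\Big).$$
Averaging over $\xi$ gives, for every $h$, a centered normal limit with covariance
$$\operatorname{Re}\Gamma+\operatorname{diag}\big(s^2,\ (\operatorname{Im}\Gamma_{12})^2/s^2\big).$$
This attains equality in (4). With $s=1/\log n$, the same computation gives covariance $\operatorname{Re}\Gamma$ at every $\theta$ where $\operatorname{Im}\Gamma_{12}=0$. ∎

## References

[1] S. Sreekumar and M. Berta, "Limit distribution theory for quantum divergences," arXiv:2311.13694.

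[2] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[3] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 2024.

[4] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, 1102, 2023.

[5] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.

[6] Y. Yang, G. Chiribella, and M. Hayashi, "Attaining the ultimate precision limit in quantum state estimation," *Commun. Math. Phys.*, vol. 368, 2019.

[7] S. Ragy, M. Jarzyna, and R. Demkowicz-Dobrzański, "Compatibility in multiparameter quantum metrology," *Phys. Rev. A*, vol. 94, 052108, 2016.

[8] M. Tsang, F. Albarelli, and A. Datta, "Quantum semiparametric estimation," *Phys. Rev. X*, vol. 10, 031023, 2020.

[9] M. Hayashi, "Measuring quantum relative entropy with finite-size effect," arXiv:2406.17299.

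[10] A. Dasgupta, N. A. Warsi, and P. Chatterjee, "Cramér-Rao efficiency and concentration bounds for quantum U-statistics," arXiv:2609.08745.

[11] P.-C. Liu, C. Hirche, and H.-C. Cheng, "Layer cake representations for quantum divergences," arXiv:2507.07065.

[12] F. Hiai, M. Mosonyi, and M. Tomamichel, "Hockey stick $f$-divergences," arXiv:2607.08760.

[13] G. Yoeli and G. Gour, "A half-page proof of Frenkel's integral formula," arXiv:2612.06196.

[14] G. Gour, "A single physical principle determines quantum relative entropy," arXiv:2607.01712.

[15] S. V. Manakov, "Note on the integration of Euler's equations of the dynamics of an $n$-dimensional rigid body," *Funct. Anal. Appl.*, vol. 10, 1976.

[16] A. S. Mishchenko and A. T. Fomenko, "Euler equations on finite-dimensional Lie groups," *Math. USSR-Izv.*, vol. 12, 1978.

[17] C. Jarlskog, "Commutator of the quark mass matrices in the standard electroweak model and a measure of maximal CP nonconservation," *Phys. Rev. Lett.*, vol. 55, 1039, 1985.

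[18] C. Procesi, "The invariant theory of $n\times n$ matrices," *Adv. Math.*, vol. 19, pp. 306–381, 1976.

[19] G. D. Birkhoff, *Dynamical Systems*. American Mathematical Society, 1927.

[20] K. M. R. Audenaert and N. Datta, "$\alpha$-$z$-Rényi relative entropies," *J. Math. Phys.*, vol. 56, 022202, 2015.

[21] M. Berta, O. Fawzi, and M. Tomamichel, "On variational expressions for quantum relative entropies," *Lett. Math. Phys.*, vol. 107, pp. 2239–2265, 2017.
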